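# On convexified derivative criteria for metric regularity in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the Banach spaces $Y$ in which the derivative criterion for metric regularity remains valid, for all closed-graph mappings into $Y$, when a bounded set of derivative directions is replaced by its closed convex hull. These are the spaces for which every minimal weak\* usco mapping from a complete metric space into the dual ball has values of arbitrarily small diameter. If every such mapping has a one-point value, the directions need not be bounded. This covers Stegall's class, as well as some spaces without a Lipschitz Gâteaux smooth bump function.

## 1 Introduction

Dontchev and Frankowska [4] showed that, in finite dimensions, the derivative and coderivative criteria for metric regularity are linked by one fact: tangent directions may be convexified. We establish two theorems about this fact in Banach spaces. They involve the following properties of a Banach space $Y$. The terminology is explained at the end of this section.

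**(AS)** Every minimal weak\* usco from a nonempty complete metric space into the unit ball of $Y^*$ has values of arbitrarily small norm diameter.

**(S)** Every such usco has a value which is a singleton.

For $A\subset Y$ put
$$c(A)=\inf\{\kappa>0\mid \mathbb B\subset\kappa\operatorname{clco}A\}.$$

**Theorem 1.** *For a Banach space $Y$ the following are equivalent.*

(a) *$Y$ has property* (AS).

(b) *For every complete metric space $X$ and every $F:X\rightrightarrows Y$ whose graph is locally closed at $(\bar x,\bar y)\in\operatorname{gph}F$,*
$$\operatorname{reg}(F;\bar x|\bar y)=\inf_{M>0}\ \limsup_{\substack{(x,y)\to(\bar x,\bar y)\\ (x,y)\in\operatorname{gph}F}}c\big(VF(x|y)\cap M\mathbb B\big).\tag{1}$$

(c) *For every Banach space $X$, a mapping $F:X\rightrightarrows Y$ with closed graph is metrically regular at $\bar x$ for $\bar y\in F(\bar x)$ provided that, for some $M>0$, the quantity $c\big(DF(x|y)(\mathbb B)\cap M\mathbb B\big)$ is bounded for $(x,y)\in\operatorname{gph}F$ near $(\bar x,\bar y)$.*

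Here $DF$ is the graphical derivative and $VF$ is Frankowska's first-order variation. Without the convex hull, such criteria need no assumption on $Y$; see [5, 10, 11]. With it, some assumption is necessary. For example, let $Y=\ell_1(\Gamma)$ with $\Gamma$ uncountable, $X=\{0\}$ and $F(0)=\{y\mid\|y\|\ge1\}$. Given $y\in F(0)$ and $v\in\mathbb B$, choose a unit basis vector $e$ outside the supports of $y$ and $v$. Both $v+e$ and $v-e$ are tangent to $F(0)$ at $y$. Thus the condition in (c) holds, although $F$ is not metrically regular at $0$ for any unit vector.

The closest predecessor of Theorem 1 is due to Frankowska [10], who proved the sufficiency of the convexified criterion when the norm of $Y$ is Gâteaux differentiable away from zero. Theorem 1 replaces smoothness by a necessary and sufficient condition.

The second theorem removes the bound $M$. It also treats the convexified graphical derivative $\tilde DF$ of [4, Corollary 1] and the coderivative $\hat D^*F$ defined by the polar of the tangent cone.

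**Theorem 2.** *Let $Y$ have property* (S), *let $X$ be a complete metric space, and let the graph of $F:X\rightrightarrows Y$ be locally closed at $(\bar x,\bar y)\in\operatorname{gph}F$. Then, with upper limits taken as in* (1),
$$\operatorname{reg}(F;\bar x|\bar y)=\limsup c\big(VF(x|y)\big).\tag{2}$$
*If $X$ is a Banach space and $X\times Y$ has property* (S), *which is the case when $X$ is in Stegall's class, then*
$$\operatorname{reg}(F;\bar x|\bar y)\le\limsup\|\hat D^*F(x|y)^{-1}\|^+\le\limsup\|\tilde DF(x|y)^{-1}\|^-.\tag{3}$$

Property (S) says that the dual ball is *weakly Stegall*, a notion due to Kalenda; see [15]. A space is in *Stegall's class* if every minimal weak\* usco from a Baire space into its dual is single-valued on a residual set. Such spaces have (S). They include all subspaces of Asplund generated spaces, in particular all Asplund spaces, and all spaces with a Lipschitz Gâteaux smooth bump function [7, 14].

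Estimates like (3) are known in Asplund spaces and in spaces with such a bump; see [11]. Their proofs rest on smooth variational principles [1, 3], used directly or after a separable reduction [6, 17]. A related calculus for Asplund generated spaces is given in [8]. Our proof uses neither smoothness nor separable reduction, and Proposition 1 exhibits a space with (S) outside all these classes. The proof also yields density of normals and the basic facts of Dini–Hadamard subdifferential calculus (Corollary 1).

We claim only inequalities in (3); in finite dimensions they are equalities by [4]. Theorem 1 shows that (AS) is necessary for (2) to hold for all $X$ and $F$. We do not know whether (S) is necessary.

We now fix the notation. Banach spaces are real. The closed unit balls of a space and of its dual are $\mathbb B$ and $\mathbb B^*$, and $\sigma_C$ is the support function of a set $C\subset Y^*$. Upper limits as in (1) include the point $(\bar x,\bar y)$ itself.

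The modulus $\operatorname{reg}(F;\bar x|\bar y)$ is the infimum of those $\kappa>0$ for which
$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).$$
Metric regularity means that it is finite. The same modulus results if one only requires $d(x,F^{-1}(w))\le\kappa\|y-w\|$ for $(x,y)\in\operatorname{gph}F$ near $(\bar x,\bar y)$ and $w$ near $\bar y$; see [11].

The *variation* $VF(x|y)$ consists of all norm limits of $(y_k-y)/t_k$, where $t_k\to0+$, $y_k\in F(x_k)$ and $d(x_k,x)\le t_k+o(t_k)$. The tangent cone $T_K(z)$ consists of all norm limits of $(z_k-z)/t_k$ with $z_k\in K$ and $t_k\to0+$. Its polar is denoted by $T_K^*(z)$.

When $X$ is a Banach space, $DF(x|y)$ and $\tilde DF(x|y)$ have the graphs $T_{\operatorname{gph}F}(x,y)$ and $\operatorname{clco}T_{\operatorname{gph}F}(x,y)$, respectively. The norms in (3) are
$$\|\tilde DF(x|y)^{-1}\|^-=\sup_{v\in\mathbb B}\inf\{\|u\|\mid v\in\tilde DF(x|y)(u)\},$$
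$$\|\hat D^*F(x|y)^{-1}\|^+=\inf\{\kappa>0\mid \|q\|\le\kappa\|p\|\text{ for all }(p,q)\in T^*_{\operatorname{gph}F}(x,y)\}.$$

A *usco* is an upper semicontinuous mapping with nonempty compact values. It is *minimal* if its graph contains the graph of no other usco with the same domain. We use the following standard facts about mappings into compact Hausdorff spaces; see [7].

- **(U1)** A nonempty-valued mapping with closed graph is a usco. Every usco contains a minimal one.
- **(U2)** A usco $T$ is minimal if and only if, whenever $U$ and $O$ are open and $T(U)\cap O\ne\emptyset$, there is a nonempty open $U'\subset U$ with $T(U')\subset O$. Hence minimality is preserved by restriction to dense subsets and by composition with continuous maps of the range.
- **(U3)** A minimal usco from a complete metric space into a metrizable space is single-valued on a dense $G_\delta$ set.

A $G_\delta$ subset of a complete metric space is always given a compatible complete metric. By scaling, (AS) and (S) apply to all minimal weak\* uscos with bounded range.

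## 2 Proof of Theorem 1

Both theorems depend on the next lemma, which we prove at the end of this section. It holds in every Banach space and takes over the role of [4, Lemma 1]. We equip $X\times Y$ with the sum metric $\varrho$.

**Lemma 1.** *Let $X$ be a complete metric space, $Y$ a Banach space, and $C\subset Y^*$ a nonempty weak\* compact convex set. Let $\varphi:X\times Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $z_0=(x_0,y_0)$, and suppose that*
$$\varphi(x,y)+\sigma_C(y-y_0)\ge\varphi(z_0)\quad\text{for all }(x,y).\tag{4}$$
*Then for every $\varepsilon>0$ there are a nonempty complete metric space $Z$, a minimal weak\* usco $T:Z\rightrightarrows C+\varepsilon\mathbb B^*$, and points $z_\zeta=(x_\zeta,y_\zeta)$, $\zeta\in Z$, such that the following hold for every $\zeta$.*

(i) *$\varrho(z_\zeta,z_0)<\varepsilon$ and $|\varphi(z_\zeta)-\varphi(z_0)|<\varepsilon$.*

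(ii) *If $h\in Y$, $\alpha\in\mathbb R$, $\mu\ge0$, $t_k\to0+$ and $(x_k,y_k)\in X\times Y$ satisfy*
$$\frac{y_k-y_\zeta}{t_k}\to h,\qquad d(x_k,x_\zeta)\le\mu t_k+o(t_k),\qquad \varphi(x_k,y_k)\le\varphi(z_\zeta)+\alpha t_k+o(t_k),$$
*then $\alpha+\varepsilon\mu+\sigma_{T(\zeta)}(h)\ge0$.*

*Proof (of Theorem 1).* **(a) implies (b).** Let $\kappa>\operatorname{reg}(F;\bar x|\bar y)$, and let $(x,y)\in\operatorname{gph}F$ be near $(\bar x,\bar y)$. For $\|v\|\le1/\kappa$ and small $t>0$ we have $d(x,F^{-1}(y+tv))<t$. Hence $\kappa^{-1}\mathbb B\subset VF(x|y)$. Taking $M=1/\kappa$ shows that the right side of (1) does not exceed the left side.

For the opposite inequality, let $\kappa$ exceed the right side of (1). There are $M,r>0$ such that the set
$$G=\{(x,y)\in\operatorname{gph}F\mid\varrho((x,y),(\bar x,\bar y))\le r\}$$
is closed and
$$\mathbb B\subset\kappa\operatorname{clco}\big(VF(x|y)\cap M\mathbb B\big)\quad\text{for all }(x,y)\in G.\tag{5}$$
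Fix $\kappa'>\kappa$, and then $\eta>0$ such that
$$(1-3\eta)/\kappa>1/\kappa'+2\eta.\tag{6}$$

Let $(x_1,y_1)\in G$ and $w\in Y$. Ekeland's principle gives $(x_0,y_0)\in G$ with
$$\|y_0-w\|+d(x_0,x_1)/\kappa'+\eta\|y_0-y_1\|\le\|y_1-w\|,\tag{7}$$
$$\|y_0-w\|\le\|y-w\|+d(x,x_0)/\kappa'+\eta\|y-y_0\|\quad\text{for all }(x,y)\in G.\tag{8}$$
If $(x_1,y_1,w)$ is close enough to $(\bar x,\bar y,\bar y)$, then (7) places $(x_0,y_0)$ within $r/2$ of $(\bar x,\bar y)$. We will show that in this case $y_0=w$. Then (7) gives $d(x_1,F^{-1}(w))\le\kappa'\|y_1-w\|$, so that $\operatorname{reg}(F;\bar x|\bar y)\le\kappa'$ and (1) follows.

Suppose that $b=\|y_0-w\|>0$, and define
$$C_0=\{q\in\mathbb B^*\mid\langle q,y_0-w\rangle\ge(1-\eta)b\},\qquad C=C_0+\eta\mathbb B^*,$$
$$G'=\{(x,y)\in G\mid\|y-y_0\|\le\eta b/2\}.$$
Let $(x,y)\in G'$, and let $q\in\mathbb B^*$ be a norming functional for $y-w$. Then $\langle q,y_0-w\rangle\ge b-2\|y-y_0\|$, so $q\in C_0$. Also $\|y-w\|-b\le\langle q,y-y_0\rangle$. Therefore (8) implies
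$$d(x,x_0)/\kappa'+\sigma_C(y-y_0)\ge0\quad\text{for all }(x,y)\in G'.\tag{9}$$

Apply Lemma 1 to the function equal to $d(x,x_0)/\kappa'$ on $G'$ and to $+\infty$ elsewhere, with $\varepsilon<\min\{\eta,r/2,\eta b/2\}$. Every $z_\zeta$ belongs to $G'$, and $G'$ coincides with $\operatorname{gph}F$ near $z_\zeta$. Part (ii), with $\alpha=1/\kappa'$ and $\mu=1$, gives
$$\sigma_{T(\zeta)}(v)\ge-1/\kappa'-\eta\quad\text{for all }v\in VF(x_\zeta|y_\zeta).\tag{10}$$

By (AS), choose $\zeta$ with $\operatorname{diam}T(\zeta)\le\eta/M$, and let $q\in T(\zeta)$. Since $q\in C_0+2\eta\mathbb B^*$, we have $\|q\|\ge1-3\eta$. On the other hand, (10) gives $\langle q,v\rangle\ge-1/\kappa'-2\eta$ on $VF(x_\zeta|y_\zeta)\cap M\mathbb B$, and hence on its closed convex hull. By (5), $\|q\|/\kappa\le1/\kappa'+2\eta$. This contradicts (6).

**(b) implies (c).** This follows from the inclusion $DF(x|y)(\mathbb B)\subset VF(x|y)$.

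**(c) implies (a).** Suppose that (AS) fails. We construct a mapping which violates (c). A point of its domain will encode a Lipschitz path, and a value will consist of the endpoint of the path and a number not exceeding a gain accumulated along it.

*Step 1. Preparation.* There is a minimal weak\* usco from a nonempty complete metric space into $\mathbb B^*$ whose values have diameters bounded away from zero. Write $Y=W\oplus\mathbb Re$, where $W$ is a closed hyperplane. By (U2) and (U3), evaluation of this usco at $e$ is single-valued on a dense $G_\delta$ set $Z$. Restricting the usco to $Z$ and its functionals to $W$, we obtain a minimal weak\* usco $T$ from $Z$ into the unit ball of $W^*$, and $\delta>0$, such that
$$\operatorname{diam}T(z)>\delta\quad\text{for all }z\in Z.$$
Statement (c) is unaffected by an equivalent renorming of $Y$. We therefore identify $Y$ with $W\times\mathbb R$ under the maximum norm.

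For a nonempty open $U\subset Z$ write $\sigma_U=\sigma_{T(U)}$. This function is sublinear and 1-Lipschitz. For every such $U$ and every $\varepsilon>0$, fix a family of pairs $(A_i,U_i)$ as follows. The sets $A_i$ form a locally finite closed cover of $W$. The sets $U_i$ are nonempty and open, with $\operatorname{cl}U_i\subset U$ and $\operatorname{diam}U_i\le\varepsilon$. Moreover,
$$\langle q,w\rangle\ge\sigma_U(w)-\varepsilon\quad\text{for all }q\in T(U_i),\ w\in A_i.\tag{11}$$
To obtain this family, use paracompactness to choose a cover by nonempty sets of diameter at most $\varepsilon/3$. Then pick $w_i\in A_i$ and apply (U2) to the half-space $\{q\mid\langle q,w_i\rangle>\sigma_U(w_i)-\varepsilon/3\}$.

We also need nested partitions of $[0,1)$. The only interval of level $0$ is $[0,1)$. An interval $I=[a_I,b_I)$ of level $n$ is divided, from left to right, into infinitely many intervals $J=[a_J,b_J)$ of level $n+1$, called its *children*, according to the rule
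$$|J|=4^{-n-1}(b_I-a_J).\tag{12}$$
The children have decreasing lengths and their union is $I$. Intervals of level $n$ have length at most $4^{-n}$. We denote by $I_n(s)$ the one containing $s$.

*Step 2. The mapping.* A *path* is a 1-Lipschitz function $\gamma:[0,1]\to W$ with $\gamma(0)=0$. A *run* for $\gamma$ assigns an open set $U_I$ to every interval $I$ of our partitions, subject to two rules:

- $U_{[0,1)}=Z$;
- if $J$ is a child of $I$, then the family fixed for $(U_I,|J|^2)$ contains a pair $(A_i,U_i)$ with $U_J=U_i$ and $\gamma(a_J)-\gamma(a_I)\in A_i$.

Every path has a run. If a path is altered only after time $L$, a run can be adapted to the new path without changing any $U_I$ with $a_I\le L$. The second rule is a nested version of the "follow the leader" rule of online optimization; see [12].

Given a path, a run and $L\in[0,1/2]$, define
$$g_n(L)=\sum_{I\text{ of level }n}\sigma_{U_I}\big(\gamma(b_I\wedge L)-\gamma(a_I\wedge L)\big),$$
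where $\wedge$ denotes the minimum. The term indexed by $I$ has absolute value at most $|I|$.

If $J$ is a child of $I$ and $s\in[a_J,b_J]$, then (11) gives
$$\sigma_{U_J}(\gamma(s)-\gamma(a_J))\le\sigma_{U_I}(\gamma(s)-\gamma(a_I))-\sigma_{U_I}(\gamma(a_J)-\gamma(a_I))+|J|^2.$$
Taking $s=b_J\wedge L$ for the children with $a_J\le L$ and telescoping, we obtain
$$g_{n+1}(L)\le g_n(L)+\sum_{\substack{J\text{ of level }n+1\\ a_J\le L}}|J|^2\le g_n(L)+4^{-n-1}.\tag{13}$$
Thus $g_n(L)+4^{-n}/3$ decreases to a finite limit $g(L)$, the gain.

Let $X=\mathbb R\times C([0,1],W)$ with the maximum norm, and put
$$x(\gamma,L)=(L,\Gamma),\qquad \Gamma(s)=\int_0^L(s-r)_+\gamma(r)\,dr.$$
Define $\operatorname{gph}F$ as the set of all points
$$\big(x(\gamma,L),(\gamma(L),\tau)\big),$$
where $\gamma$ is a path, $L\in[0,1/2]$, and $\tau\le g(L)$ for some run for $\gamma$. Taking $L=0$ shows that $0\in F(0)$.

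*Step 3. The graph is closed.* Consider a convergent sequence in the graph, given by $\gamma_k,L_k,\tau_k$ and corresponding runs. Write $x(\gamma_k,L_k)=(L_k,\Gamma_k)$, and let $L_k\to L$, $\tau_k\to\tau$. We may assume that $\gamma_k$ is constant after $L_k$.

If $\rho>0$ and $s+2\rho\le L_k$, then
$$\rho^{-2}\big(\Gamma_k(s+2\rho)-2\Gamma_k(s+\rho)+\Gamma_k(s)\big)$$
is a weighted average of $\gamma_k$ over $[s,s+2\rho]$. It lies within $2\rho$ of $\gamma_k(s)$. Hence $\gamma_k(s)$ is a Cauchy sequence for each $s<L$. Since the paths are 1-Lipschitz and constant after $L_k$, they converge uniformly to a path $\gamma$.

List the countably many intervals so that parents precede their children. By local finiteness of the covers and a diagonal argument, pass to a subsequence along which the pair $(A_i,U_i)$ chosen for each interval is eventually constant. Since the sets $A_i$ are closed, the eventual choices form a run for $\gamma$.

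By dominated convergence, for every fixed $n$ the sums $g_n$ associated with the $k$th path and run, evaluated at $L_k$, converge to $g_n(L)$. Consequently $\tau\le g_n(L)+4^{-n}/3$ for all $n$, that is, $\tau\le g(L)$. Also $x(\gamma_k,L_k)\to x(\gamma,L)$ and $\gamma_k(L_k)\to\gamma(L)$. The limit therefore belongs to the graph.

*Step 4. The derivative condition holds.* Consider a point $(x,y)$ of the graph, given by $\gamma$, a run, $\tau$ and $L<1/2$. By completeness, the sets $U_{I_n(L)}$ have a common point $z$. Let
$$u=\big(1,(\cdot-L)_+\gamma(L)\big),$$
which has norm one. We claim that
$$(v,\alpha)\in DF(x|y)(u)\quad\text{whenever }\|v\|\le1,\ q_0\in T(z),\ \alpha\le\langle q_0,v\rangle.\tag{14}$$

Redefine $\gamma(s)=\gamma(L)+(s-L)v$ for $s>L$, and adapt the run. This changes neither $g(L)$ nor $z$. For a given $n$, put
$$I=I_n(L),\qquad J_0=I_{n+1}(L),\qquad \ell=|J_0|,\qquad t_n=2^n\ell.$$
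By (12), $[L,L+t_n]\subset I$ and $t_n\to0$. We take $n$ so large that $L+t_n\le1/2$.

Let $s\in(L,L+t_n]$, $J=I_{n+1}(s)$ and $q\in T(U_J)$. Note that $|J|\le\ell$. Applying (11) to $q$ and to $q_0\in T(U_{J_0})$, and adding, gives
$$\langle q-q_0,\gamma(a_J)-\gamma(a_{J_0})\rangle\ge-2\ell^2.$$
The vector $\gamma(a_J)-\gamma(a_{J_0})$ is within $2\ell$ of $(s-L)v$, and $\|q-q_0\|\le2$. Therefore
$$\langle q,v\rangle\ge\langle q_0,v\rangle-\min\{2,\,6\ell/(s-L)\}.\tag{15}$$

For $m>n$ we have $U_{I_m(s)}\subset U_J$, so the right side of (15) is also a lower bound for $\sigma_{U_{I_m(s)}}(v)$. Since $\gamma$ is affine after $L$,
$$g_m(L+t_n)-g_m(L)\ge\int_L^{L+t_n}\sigma_{U_{I_m(s)}}(v)\,ds-2|I_m(L)|.$$
Using (15) and letting $m\to\infty$, we find
$$g(L+t_n)-g(L)\ge t_n\big(\langle q_0,v\rangle-(2+6n)2^{-n}\big).$$
Hence
$$\big(\gamma(L)+t_nv,\ \tau+t_n(\alpha-(2+6n)2^{-n})\big)\in F(x(\gamma,L+t_n)).$$
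Since $(x(\gamma,L+t_n)-x)/t_n\to u$ in $X$, this proves (14).

Put $A=DF(x|y)(\mathbb B)\cap3\mathbb B$. By (14), $A$ contains $(0,-2)+\mathbb B$. Choose $q,q'\in T(z)$ and $\|v\|\le1$ with $\langle q-q',v\rangle>\delta$. The points $(v,\langle q,v\rangle)$ and $(-v,-\langle q',v\rangle)$ belong to $A$, and their midpoint is $(0,\beta)$ with $\beta>\delta/2$. For $\lambda=\beta/(2+\beta)$,
$$\lambda\mathbb B=(1-\lambda)(0,\beta)+\lambda\big((0,-2)+\mathbb B\big)\subset\operatorname{co}A.$$
Thus $c(A)\le1+4/\delta$ at every point of the graph with $L<1/2$.

*Step 5. Metric regularity fails.* Take any path, any run and $L\in(0,1/2]$. Let $n$ be the largest integer for which $L\in I_n(0)$. Then $g_n(L)\le\|\gamma(L)\|$, and the first child of $I_n(0)$ has length at most $L$.

For $m>n$, the intervals $J$ of level $m$ with $a_J\le L$ therefore have length at most $4^{n+1-m}L$ and lie in $[0,2L]$. Summing (13) gives
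$$g(L)\le\|\gamma(L)\|+3L^2.$$
If $\tau>0$ and $(0,\tau)\in F(x)$, it follows that $\|x\|\ge\sqrt{\tau/3}$. But $d((0,\tau),F(0))\le\tau$. Hence $F$ is not metrically regular at $0$ for $0$, and (c) fails. ∎

*Proof (of Lemma 1).* As in [3], we work in a complete space of perturbations. Here the perturbations are convex and need not be smooth, and only their values are required to converge.

Let $Z_0$ be the set of triples $\zeta=(z,\psi,\lambda)$, where $z=(x,y)\in\operatorname{dom}\varphi$, $\lambda\in[0,\varepsilon]$, and $\psi:Y\to\mathbb R$ is convex, such that
$$\psi(y')-\psi(y'')\le\sigma_C(y'-y'')+\lambda\|y'-y''\|\quad\text{for all }y',y'',\tag{16}$$
$$\varphi(z)+\psi(y)\le\varphi(x',y')+\psi(y')+\lambda d(x',x)\quad\text{for all }(x',y').\tag{17}$$
Put $z_\zeta=z$. By (4), $Z_0$ contains $(z_0,\sigma_C(\cdot-y_0),0)$.

The functions $\psi$ have the common Lipschitz constant $N=\sup_{q\in C}\|q\|+\varepsilon$. Give them the usual complete metric of uniform convergence on bounded sets. Convexity and conditions (16) and (17) pass to limits, the last by lower semicontinuity of $\varphi$. Hence $Z_0$ is complete in the product metric. By (17), the function $\zeta\mapsto\varphi(z_\zeta)$ is continuous.

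Let $Z$ be the nonempty open subset of $Z_0$ on which $\lambda<\varepsilon$ and (i) holds. The convex subdifferential defines a nonempty-valued mapping $\zeta\mapsto\partial\psi(y)$. By (16), its values lie in the weak\* compact set $C+\varepsilon\mathbb B^*$. Its graph is closed, because the subgradient inequality passes to limits along bounded weak\* convergent nets. By (U1), it contains a minimal usco $T$ on $Z$.

Suppose that (ii) fails at $\zeta=(z,\psi,\lambda)\in Z$. Choose $a$ such that
$$\sigma_{T(\zeta)}(h)<a<-\alpha-\varepsilon\mu.\tag{18}$$
Write $m=\varphi(z)+\psi(y)$, and define
$$\psi_k(y')=\min_{0\le s\le t_k}\big(\psi(y'-sh)+as\big),\qquad f_k(x',y')=\varphi(x',y')+\psi_k(y')+\lambda d(x',x).$$
The function $\psi_k$ is convex and satisfies (16). With $N_1=N\|h\|+|a|$ we have $\psi-N_1t_k\le\psi_k\le\psi$, and so $f_k\ge m-N_1t_k$. Taking $s=t_k$ in the minimum shows that, for large $k$,
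$$f_k(x_k,y_k)\le m+(\alpha+a+\varepsilon\mu)t_k+o(t_k)<m.$$

By Ekeland's principle there is $z_k'=(x_k',y_k')$ which minimizes $f_k+\sqrt{t_k}\,\varrho(\cdot,z_k')$ and satisfies
$$f_k(z_k')<m,\qquad\varrho(z_k',(x_k,y_k))\le N_1\sqrt{t_k}.$$
Set
$$\psi_k'=\psi_k+\sqrt{t_k}\,\|\cdot-y_k'\|,\qquad\zeta_k=(z_k',\psi_k',\lambda+\sqrt{t_k}).$$
The triple $\zeta_k$ satisfies (16). It satisfies (17) by the minimizing property of $z_k'$ and the triangle inequality in $X$. Moreover, $\zeta_k\to\zeta$, so $\zeta_k\in Z$ for large $k$.

Comparison of $f_k(z_k')<m$ with (17) for $\zeta$ gives $\psi_k(y_k')<\psi(y_k')$. The minimum defining $\psi_k(y_k')$ is therefore attained at some $s>0$. For this $s$,
$$\psi_k(y_k'-sh)\le\psi(y_k'-sh)=\psi_k(y_k')-as.$$
Consequently every $q\in\partial\psi_k'(y_k')$, and in particular every $q\in T(\zeta_k)$, satisfies
$$\langle q,h\rangle\ge a-\sqrt{t_k}\,\|h\|.$$
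In view of (18), this contradicts the upper semicontinuity of $T$ at $\zeta$. ∎

## 3 Proof of Theorem 2

The first paragraph of the proof of Theorem 1 shows that the right side of (2) does not exceed the left side. For the reverse inequality, repeat the proof that (a) implies (b), with $VF(x|y)$ in place of $VF(x|y)\cap M\mathbb B$ in (5). By (S), we can choose $\zeta$ with $T(\zeta)=\{q\}$. Then (10) bounds $q$ from below on all of $\operatorname{clco}VF(x_\zeta|y_\zeta)$, and we reach the same contradiction with (6). This proves (2).

Next let $X$ be in Stegall's class, and give $X\times Y$ the sum norm. Consider a minimal weak\* usco from a nonempty complete metric space into its dual ball. The $X^*$-component is single-valued on a dense $G_\delta$ set. By (U2) and (S), the $Y^*$-component is single-valued at some point of that set. Thus $X\times Y$ has (S).

Now assume only that $X\times Y$ has (S), and let $\kappa$ exceed the middle term of (3). In place of (5) we may assume that
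$$\|q\|\le\kappa\|p\|\quad\text{for all }(p,q)\in T^*_{\operatorname{gph}F}(x,y),\ (x,y)\in G.\tag{19}$$
Follow the proof of Theorem 1 up to (9). That inequality is (4) for a one-point metric space, the Banach space $X\times Y$, the indicator function of $G'$, and the set $(\mathbb B^*/\kappa')\times C$.

Apply Lemma 1 with $\varepsilon$ as before, and choose $\zeta$ for which $T(\zeta)=\{(p,q)\}$. Part (ii), with $\alpha=\mu=0$, shows that $-(p,q)$ belongs to the polar of the tangent cone to $\operatorname{gph}F$ at a point of $G$. Also
$$\|p\|\le1/\kappa'+\eta,\qquad\|q\|\ge1-3\eta.$$
This is incompatible with (6) and (19). The first inequality in (3) follows.

The second inequality is the elementary half of the duality argument in [4]. Suppose that $\kappa>\|\tilde DF(x|y)^{-1}\|^-$. For every $v\in\mathbb B$ there is $u$ with $\|u\|\le\kappa$ and $(u,v)\in\operatorname{clco}T_{\operatorname{gph}F}(x,y)$. Every $(p,q)$ in the polar cone then satisfies $\langle q,v\rangle\le\kappa\|p\|$, and hence $\|q\|\le\kappa\|p\|$. ∎

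We record some consequences for nonsmooth analysis. The Dini–Hadamard subdifferential $\partial^-f(y)$ consists of those $q\in Y^*$ for which
$$\langle q,h\rangle\le\liminf_{t\to0+,\ h'\to h}\frac{f(y+th')-f(y)}t\quad\text{for all }h\in Y.$$
Part (i) below is a nonconvex support theorem of the kind studied by Borwein and Strojwas [2]. Part (iii) is the fuzzy principle underlying Ioffe's notion of trustworthiness [11].

**Corollary 1.** *Let $Y$ have property* (S), *and let $f:Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous.*

(i) *If $K\subset Y$ is closed, the points $y\in K$ with $\operatorname{clco}T_K(y)\ne Y$ are dense in the boundary of $K$.*

(ii) *The points where $\partial^-f$ is nonempty are dense in $\operatorname{dom}f$.*

(iii) *Suppose also that $Y\times Y$ has* (S), *as it does when $Y$ is in Stegall's class. Let $g$ be Lipschitz near $\bar y\in\operatorname{dom}f$, and let $f+g$ have a local minimum at $\bar y$. For every $\varepsilon>0$ there are $y_1,y_2$ within $\varepsilon$ of $\bar y$ such that $|f(y_1)-f(\bar y)|<\varepsilon$ and*
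$$0\in\partial^-f(y_1)+\partial^-g(y_2)+\varepsilon\mathbb B^*.$$

*Proof.* For (i), apply (3) with $X=\{0\}$ and $F(0)=K$. This mapping is not metrically regular for any boundary point of $K$.

For (ii), restrict $f$ to a small closed ball, centered in $\operatorname{dom}f$, on which it is bounded below. For large $N$, Ekeland's principle gives an interior point of the ball at which (4) holds with $C=N\mathbb B^*$ and a one-point space $X$. Apply Lemma 1 with small $\varepsilon$. If $T(\zeta)=\{q\}$, then $-q\in\partial^-f(y_\zeta)$.

For (iii), let $N$ be a Lipschitz constant of $g$. The function $f(y_1)+g(y_2)$, restricted to a small closed ball about $(\bar y,\bar y)$, satisfies (4) with $C=\{(q,-q)\mid\|q\|\le N\}$. Apply Lemma 1 with a sufficiently small $\varepsilon'$. A one-point value $\{(q_1,q_2)\}$ gives $-q_1\in\partial^-f(y_1)$, $-q_2\in\partial^-g(y_2)$ and $\|q_1+q_2\|\le2\varepsilon'$. The other estimates follow from Lemma 1(i). ∎

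We finish by checking that these results reach spaces where smooth bump functions are unavailable. The example uses Kalenda's compact spaces [13] and follows the idea of Moors and Somasundaram [16]. We claim no novelty for it, and include a proof for completeness.

**Proposition 1.** *There is a Banach space with property* (S) *which is not in Stegall's class. In particular, it has no Lipschitz Gâteaux smooth bump function and does not embed in an Asplund generated space.*

*Proof.* Let $\mathcal M$ be the compact metrizable space of nonnegative measures on $[0,1]$ of mass at most $2$. We first construct a nonmeager set $A\subset(0,1)$ with the following property.

$(*)$ For every continuous $\mu:2^{\mathbb N}\to\mathcal M$ there is $b$ such that each atom of $\mu(b)$ lying in $A$ is also an atom of some $\mu(b')$ with $b'\ne b$.

Enumerate these maps as $\mu_\xi$, and the dense $G_\delta$ subsets of $(0,1)$ as $G_\xi$, for $\xi<\mathfrak c$. Suppose that points $a_\eta$, $\eta<\xi$, have been chosen. Call an atom of $\mu_\xi(b)$ *private* if it is an atom for no other $b'$. Choose $b_\xi$ whose countable set $P_\xi$ of private atoms contains none of the $a_\eta$. Then choose $a_\xi\in G_\xi\setminus\bigcup_{\eta\le\xi}P_\eta$. Each choice excludes fewer than $\mathfrak c$ candidates. The set $A=\{a_\xi\mid\xi<\mathfrak c\}$ is nonmeager and satisfies $(*)$.

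Let $K=([0,1]\times\{0\})\cup(A\times\{1\})$, with the compact lexicographic order topology. Let $\pi:K\to[0,1]$ be the projection, and put $Y=C(K)$. By (U2), the mapping $t\mapsto\{\delta_k\mid\pi(k)=t\}$ is a minimal weak\* usco. It is two-valued on $A$, so $Y$ is not in Stegall's class.

To prove (S), let $T:Z\rightrightarrows\mathbb B^*$ be a minimal weak\* usco on a nonempty complete metric space. By (U1), there is a minimal usco $R$ such that $R(z)$ consists of pairs $(\nu_1,\nu_2)$ of nonnegative measures of mass at most one with $\nu_1-\nu_2\in T(z)$. Minimality of $T$ implies that these differences exhaust $T(z)$. It suffices to find a one-point value of $R$.

By (U3), after passing to a dense $G_\delta$ subset we may assume that the image measures $\pi_*\nu_1$ and $\pi_*\nu_2$ are single-valued continuous functions of $z$. Denote their sum by $\mu(z)$. The sets
$$E_k(z)=\{t\mid\mu(z)(\{t\})\ge1/k\}$$
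have at most $2k$ points and depend upper semicontinuously on $z$. By Fort's theorem [9], an upper semicontinuous compact-valued mapping into a compact metric space is continuous on a residual set. Passing to a further dense $G_\delta$ set, we may assume that all $E_k$ are continuous. We may also assume that $Z$ has no isolated points, since $R$ is single-valued at any such point.

For $a\in A$, let $\chi_a\in C(K)$ be the characteristic function of $\{k\mid k\le(a,0)\}$. By (U3), evaluation of $R(z)$ at $\chi_a$ is single-valued on a dense $G_\delta$ set $Z_a$. It is also single-valued whenever $a$ is not an atom of $\mu(z)$. The functions $\chi_a$, together with the functions $f\circ\pi$ for $f\in C[0,1]$, span a dense subspace of $C(K)$. Thus $R(z)$ is a singleton provided that $z\in Z_a$ for every atom $a\in A$ of $\mu(z)$.

Call $(z,z')$ *bad* if $\mu(z)$ and $\mu(z')$ have a common atom $a\in A$ with $z\notin Z_a$. We show that the bad pairs form a meager set. For each $k$, the cardinality of $E_k$ is bounded and lower semicontinuous, and hence locally constant on a dense open set. There $E_k$ is locally enumerated by finitely many continuous functions.

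For two such functions $t$ and $t'$, the set $\{(z,z')\mid t(z)=t'(z')\}$ is the union of a nowhere dense set and of open rectangles on each of which the common value is constant. If that value is $a\in A$, the pairs in the rectangle with $z\notin Z_a$ form a meager set. Since locally meager sets are meager, by the Banach category theorem, the assertion follows.

Mycielski's theorem [18] states that, given a meager relation on a nonempty complete metric space without isolated points, there is a Cantor set no two distinct points of which are related. Take such a Cantor set for the bad pairs, and apply $(*)$ to the restriction of $\mu$ to it. The resulting point $z$ belongs to $Z_a$ for every atom $a\in A$ of $\mu(z)$. Hence $R(z)$ is a singleton. ∎

## References

1. J. M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987), 517–527.
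2. J. M. Borwein, H. M. Strojwas, Proximal analysis and boundaries of closed sets in Banach space, Parts I and II, Canad. J. Math. 38 (1986) and 39 (1987).
3. R. Deville, G. Godefroy, V. Zizler, A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions, J. Funct. Anal. 111 (1993), 197–212.
4. A. L. Dontchev, H. Frankowska, On derivative criteria for metric regularity, in: Computational and Analytical Mathematics, Springer, 2013.
5. A. L. Dontchev, M. Quincampoix, N. Zlateva, Aubin criterion for metric regularity, J. Convex Anal. 13 (2006), 281–297.
6. M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, Acta Univ. Carolin. Math. Phys. 30 (1989), 51–56.
7. M. Fabian, Gâteaux Differentiability of Convex Functions and Topology: Weak Asplund Spaces, Wiley, 1997.
8. M. Fabian, P. D. Loewen, B. S. Mordukhovich, Subdifferential calculus in Asplund generated spaces, J. Math. Anal. Appl. 322 (2006), 787–795.
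9. M. K. Fort, Points of continuity of semi-continuous functions, Publ. Math. Debrecen 2 (1951), 100–102.
10. H. Frankowska, Some inverse mapping theorems, Ann. Inst. H. Poincaré Anal. Non Linéaire 7 (1990), 183–234.
11. A. D. Ioffe, Variational Analysis of Regular Mappings, Springer, 2017.
12. A. Kalai, S. Vempala, Efficient algorithms for online decision problems, J. Comput. System Sci. 71 (2005), 291–307.
13. O. Kalenda, Stegall compact spaces which are not fragmentable, Topology Appl. 96 (1999), 121–132.
14. I. Kortezov, Fragmentability of the dual of a Banach space with smooth bump, Serdica Math. J. 24 (1998).
15. W. B. Moors, S. Somasundaram, A weakly Stegall space that is not a Stegall space, Proc. Amer. Math. Soc. 131 (2003), 647–654.
16. W. B. Moors, S. Somasundaram, A Gâteaux differentiability space that is not weak Asplund, Proc. Amer. Math. Soc. 134 (2006), 2745–2754.
17. B. S. Mordukhovich, Y. Shao, Extremal characterizations of Asplund spaces, Proc. Amer. Math. Soc. 124 (1996), 197–205.
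18. J. Mycielski, Independent sets in topological algebras, Fund. Math. 55 (1964), 139–147.
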